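# ALT-MDM Takes O(1) Iterations per Support Vector per Digit in Two Models of High-Dimensional Random Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The alternating MDM algorithm (ALT-MDM) of Kaown and Liu finds the minimum distance between two convex hulls in $\Re^l$. We show for two random models that, with probability tending to one, the algorithm started at any pair of data points converges like $e^{-ck/s}$. Here $k$ counts iterations and $s$ is the number of support vectors. Only $O(s)$ points are ever used, and order $s$ iterations are necessary. The first model consists of two well separated clouds of comparable, polynomially bounded size with i.i.d. sub-Gaussian coordinates. It contains the test problems of Kaown and Liu, for which we find $s\sim 0.665\ldots\sqrt{l\ln l}$. The second consists of two Gaussian clouds with fixed separation and sizes proportional to $l$, anywhere strictly below the threshold at which the hulls meet. Strictly above that threshold we prove the rate $e^{-ck/l}$.**

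## I. INTRODUCTION

The distance between two convex hulls measures clearance in collision avoidance and margin in data classification. Let $U$ and $V$ be the convex hulls of $x_1,\dots,x_m$ and $y_1,\dots,y_n$ in $\Re^l$. The nearest point problem is

$$\min\{\|u-v\| : u\in U,\ v\in V\}. \tag{NPP}$$

The points with nonzero coefficients in a solution are the support vectors.

Kaown and Liu [11] solve NPP by applying the update of Mitchell, Dem'yanov, and Malozemov (MDM) [16] to the two hulls in turn. They show that their algorithm, ALT-MDM, converges and eventually stays on the optimal faces. Their case for its speed rests on the expectation that few points matter, and on tests with random data in which $m,n,l$ are large and comparable. They give no rate. We determine the number of support vectors of such data and show that it governs the number of iterations.

Put $N=m+n$. The data we consider are

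$$x_i=\mu+\xi_i,\qquad y_j=-(\mu+\xi_{m+j}),\qquad \mu=\frac{R}{\sqrt l}(1,\dots,1), \tag{1}$$

where all coordinates of $\xi_1,\dots,\xi_N$ are independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. The following statements hold with probability tending to one as $l\to\infty$, for every start at a pair of data points.

- **Well separated clouds (Theorem 2).** Let $\Lambda=\ln(RN/l)$. Suppose $m\asymp n$, $N\le l^{O(1)}$, $R\le l$, $\Lambda\to\infty$, and $\Lambda^{3/2}/R\to0$. Then there are $s\sim l\sqrt{2\Lambda}/R$ support vectors. ALT-MDM finds the optimal coefficients to 1-norm accuracy $\epsilon\le1/2$ in $O(s\log(1/\epsilon))$ iterations, and it uses $O(s)$ points in its entire run.
- **Gaussian clouds (Theorem 3).** Suppose $R$ is fixed and $m/l$, $n/l$ have positive limits. An explicit function $\sigma$ of these parameters decides whether the hulls meet. If $\sigma<1$, there are $s\sim\sigma l$ support vectors and the same iteration bound holds. If $\sigma>1$, the hulls meet and $\|u_k-v_k\|\le\epsilon$ after $O(l\log(1/\epsilon))$ iterations. The constants depend on the parameters.

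For disjoint hulls the bounds have the optimal order at every fixed accuracy. To our knowledge, no bound of this order has been published for the unmodified MDM update.

Section II reviews earlier work. Section III proves a deterministic convergence theorem for nearly orthogonal data. Section IV applies it to (1), and Section V concludes.

## II. SOME EXISTING WORK

### A. Rates for the MDM Algorithm

López and Dorronsoro [14] proved linear convergence of MDM for NPP. MDM is also known as the pairwise Frank–Wolfe method, for which Lacoste-Julien and Jaggi [12] gave a global linear rate. That rate is weak on random data for two reasons.

First, an MDM step may merely move a tiny coefficient from one point to another. These *swap steps* cost a factorial factor in [12]. Later analyses keep a factorial count [7] or change the algorithm [18], [22].

Second, the rate depends on the pyramidal width. Rademacher and Shu [19] showed that this width is exponentially small, with constant probability, for Gaussian polytopes whose dimension is a fixed fraction of the number of points.

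Garber [6] proved a rate for the away-step method that depends on the dimension of the optimal face, after an initial phase governed by strict complementarity. A polynomial smoothed bound for the constant in a sublinear Frank–Wolfe estimate is given in [24].

### B. Random Data

The number of support vectors has been studied by statistical mechanics [3], for soft margins in the proportional limit [13], and in the regime where every point is a support vector [9]. Limiting margins and separability thresholds for Gaussian mixtures are known; see, e.g., Kammoun and Alouini [10]. We rederive them because we also need to count the points that lie close to the margin.

Several tools below are borrowed.

- Measuring curvature in the 1-norm for greedy methods follows Nutini et al. [17].
- Obtaining fast rates from restricted curvature follows Agarwal et al. [1].
- The dyadic decomposition in Lemma 1 is the Rademacher–Menshov device, and the splitting behind (3) is from [4].
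- The use of Gordon's inequality [8], [21] and of singular values of submatrices is modelled on work on the Lasso [2], [15].

The main new step is the control of swap steps in Lemmas 2–4.

## III. THE ALGORITHM AND ITS CONVERGENCE RATE

### A. The Algorithm

Let $z_i=x_i$ for $i\in I_1=\{1,\dots,m\}$, and let $z_{m+j}=-y_j$ for $m+j\in I_2=\{m+1,\dots,N\}$. We call $I_1$ and $I_2$ the *classes*. A vector $a\ge0$ in $\Re^N$ is *feasible* if it sums to one on each class. Index $i$ is *active* if $a_i>0$. The part of a vector $d$ on $I_p$, extended by zero, is $d^p$.

NPP minimizes $f(a)=\|w(a)\|^2/(2l)$, where $w(a)=\sum_i a_iz_i=u-v$. Write $z_i=\mu+\xi_i$; in this section $\mu$ is any vector. Define

$$G_{ij}=\langle\xi_i,\xi_j\rangle/l,\qquad E=G-I,\qquad b_i=2\langle\mu,\xi_i\rangle/l,\qquad g(a)=b+Ga .$$

For feasible $a$ we have $f(a)=\text{const}+\langle b,a\rangle+\frac12\langle a,Ga\rangle$. Also $g_i(a)$ differs from $\langle z_i,w(a)\rangle/l$ by a number independent of $i$. We abbreviate $g(a(t))$ to $g(t)$, and similarly for other functions of $a$.

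**Algorithm ALT-MDM**

0) Let $a(0)$ have one active index in each class. Set $t=0$.
1) Work in $I_1$ if $t$ is even and in $I_2$ otherwise. Let $i_t$ maximize $g_i(t)$ over the active indices of the class. Let $j_t$ minimize $g_j(t)$ over the whole class.
2) Put $\Delta_t=g_{i_t}(t)-g_{j_t}(t)$ and $\kappa_t=\|z_{i_t}-z_{j_t}\|^2/l$. Let $\gamma_t=\min\{a_{i_t}(t),\Delta_t/\kappa_t\}$, with $\gamma_t=0$ if $\Delta_t=0$.
3) Move the amount $\gamma_t$ from coefficient $i_t$ to coefficient $j_t$ to get $a(t+1)$. Increase $t$ and return to 1).

Ties are broken arbitrarily, and the step length is that of [11, Lemma 3]. An iteration consists of two steps, so $u_k-v_k=w(a(2k))$. The stopping quantity $\Delta(u_k,v_k)$ of [11] is $l$ times the sum, over the two classes, of the gap $\max_{\text{active}}g_i-\min g_j$.

If $\gamma_t>0$, we say that $i_t$ *donates* and $j_t$ *receives*. A step is *free* if $\Delta_t=0$ or $\gamma_t=\Delta_t/\kappa_t$. In any other step the donor becomes inactive. Such a step is a *swap* if the receiver was inactive, and a *drop* otherwise.

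Let $a^*$ be optimal, $w^*=w(a^*)$, and $\delta=a-a^*$. The *slack* $r_i\ge0$ is $g_i(a^*)$ minus the minimum of $g(a^*)$ over the class of $i$. Optimality gives $r_ia_i^*=0$. With $\|d\|_G^2=\langle d,Gd\rangle$, the error is

$$h(a)=f(a)-f(a^*)=\langle r,\delta\rangle+\tfrac12\|\delta\|_G^2,\qquad \langle r,\delta\rangle\ge0. \tag{2}$$

### B. The Conditions

Fix $C_0\ge1$, an integer $s$, and $0<\lambda\le C_0$. Put

$$\omega(k)=\lambda\max\{(k/s)^{1/4},\,k/s\},\qquad \|d\|_{\rm mix}=\|d\|+\|d\|_1/\sqrt s .$$

We use three conditions.

- **(A)** For every $k$, every $k\times k$ principal submatrix of $E$ has operator norm at most $\omega(k)$.
- **(B)** $\|a^*\|^2\le C_0/s$.
- **(C)** $\|a-a^*\|_{\rm mix}^2\le C_0\,h(a)$ for all feasible $a$.

Throughout this section (A) is assumed, and $s$ is large in terms of $C_0$. The letters $c,C$ denote positive constants that depend only on $C_0$ and may change between occurrences.

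Note that $\omega(Mk)\le M\omega(k)$ for $M\ge1$, and that $\omega(k/2)\le2^{-1/4}\omega(k)$. If we sort the entries of $d$ by magnitude and split them into groups of $s$, the norms of the groups sum to at most $\|d\|_{\rm mix}$. Hence

$$|\langle d,Ed'\rangle|\le2\lambda\|d\|_{\rm mix}\|d'\|_{\rm mix},\qquad \|d\|_G\le C\|d\|_{\rm mix}. \tag{3}$$

Since $s$ is large, $\omega(2)\le1/2$, so $1\le\kappa_t\le3$ whenever $\Delta_t>0$. A step lowers $f$ by $\gamma_t\Delta_t-\kappa_t\gamma_t^2/2$. Therefore

$$h(t)-h(t+1)\ge\gamma_t^2/2,\qquad\text{and for a free step}\qquad h(t)-h(t+1)\ge\Delta_t^2/6. \tag{4}$$

### C. Progress in a Window

A *window* $[t_0,t_1]$ consists of the $K=t_1-t_0$ steps $t_0,\dots,t_1-1$. Write $d[t,t']=a(t')-a(t)$. The decrease $D$ and the variation $\mathcal V$ of the window are defined by

$$D=h(t_0)-h(t_1),\qquad \mathcal V^2=\max\sum_q\|d[\tau_{q-1},\tau_q]\|^2,$$

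where the maximum is over all partitions $t_0=\tau_0<\tau_1<\dots=t_1$. If a window is cut into subwindows, then $\mathcal V$ is subadditive and $\mathcal V^2$ is superadditive.

*Lemma 1:* (a) Take at most $2K$ pairs, each consisting of an index $i$ and a subwindow $[t,t']$. Suppose that subwindows paired with the same index share no step. Then

$$\sum_{\text{pairs}}\big(E\,d[t,t']\big)_i^2\le C\omega(K)^2\mathcal V^2 .$$

(b) If $t_0\le t\le t_1$ and $p\ne p'$, then

$$\Big|\sum_{\tau=t}^{t_1-1}\big\langle d^{p'}[\tau,\tau+1],\,E\,d^p[t,\tau]\big\rangle\Big|\le C\omega(K)\mathcal V^2 .$$

*Proof:* (a) Discard pairs with $t=t'$. List the steps in order, and insert a mark at each end of each subwindow. Pad the list with blanks so that its length is a power of two, at most $10K$.

For a dyadic block $B$ of the list, let $d(B)$ be the sum of the increments of its steps. This vector has at most $2|B|$ nonzero entries. Over the blocks of one size, $\sum_B\|d(B)\|^2\le\mathcal V^2$.

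Decompose the stretch strictly between the two marks of a pair into maximal dyadic blocks. There are at most two of each size, and the parent of each contains one of the two marks. So a block $B$ is used by at most $2|B|$ pairs. If $B$ contains a step, these pairs have distinct indices. By (A), the sum of $(E\,d(B))_i^2$ over them is at most $\omega(4|B|)^2\|d(B)\|^2$.

The triangle inequality over block sizes now bounds the square root of the left side by

$$\sqrt2\sum_{2^q\le10K}\omega(2^{q+2})\,\mathcal V\le C\omega(K)\mathcal V .$$

(b) Use dyadic blocks of the steps in $[t,t_1]$. Two distinct steps lie in different halves of exactly one block. The sum therefore equals $\sum_B\langle d^{p'}(B_{\rm right}),E\,d^p(B_{\rm left})\rangle$. The blocks of size $2^q$ contribute at most $\omega(2^{q+1})\mathcal V^2$ in absolute value. Summing over $q$ finishes the proof. ■

The next lemma is where the selection rule of MDM enters.

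*Lemma 2:* Let $i\ne j$ be in the same class, with $a_i(t)>0$. Suppose there is a step before time $t$ at which $i$ receives or $j$ donates, and let $\tau$ be the last one. Then

$$g_i(t)-g_j(t)\le2\gamma_\tau+(E\,d[\tau,t])_i-(E\,d[\tau,t])_j .$$

*Proof:* We claim that $g_i(\tau)\le g_j(\tau)$. If $i$ receives at step $\tau$, it minimizes $g$ over the class. Otherwise $i$ receives nothing from time $\tau$ to time $t$, so it was active at time $\tau$. The donor $j$ maximizes $g$ over the active indices, and the claim follows.

Let $d=d[\tau,t]$. The choice of $\tau$ gives $d_i\le\gamma_\tau$ and $d_j\ge-\gamma_\tau$. Now use $g(t)-g(\tau)=d+Ed$. ■

*Lemma 3:* There is a constant $\omega_*\in(0,1/4]$ such that $\mathcal V^2\le CD$ whenever $\omega(K)\le\omega_*$ or $K\le16C_0s$.

*Proof:* First let $\omega(K)\le\omega_*$. Take a subwindow $[t,t']$ with increment $d$, decrease $D'$, and variation $\mathcal V'$. Expanding $f$ at $a(t')$ gives

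$$\tfrac14\|d\|^2\le\tfrac12\|d\|_G^2=D'+\langle g(t'),d\rangle. \tag{5}$$

If $d_i>0$, let $\gamma^{(i)}$ be the last amount that $i$ receives in the subwindow. If $d_i<0$, let it be the last amount that $i$ donates there. For these indices put

$$M_i=2\gamma^{(i)}+\max_{t\le\tau\le t'}|(E\,d[\tau,t'])_i| .$$

Each step supplies $\gamma^{(i)}$ for at most two indices. So (4) and Lemma 1(a) give $\|M\|\le4\sqrt{D'}+C\omega(K)\mathcal V'$.

If $i,j$ are in the same class and $d_i>0>d_j$, Lemma 2 gives $g_i(t')-g_j(t')\le M_i+M_j$. Since $d$ sums to zero on each class, its positive mass can be matched with its negative mass within each class. Consequently

$$\langle g(t'),d\rangle\le\sum_i|d_i|M_i\le\|d\|\,\|M\| .$$

With (5) this yields $\|d\|^2\le CD'+C\omega(K)^2\mathcal V'^2$. Summing over a partition and maximizing, we obtain $\mathcal V^2\le CD+C\omega_*^2\mathcal V^2$. For small $\omega_*$ the last term can be absorbed.

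If $K\le16C_0s$, cut the window into at most $C$ windows of the first kind and use the subadditivity of $\mathcal V$. ■

Call a window *admissible* if it satisfies the hypothesis of Lemma 3, both $t_0$ and $K$ are even, and each class has at most $K/8$ active indices at time $t_0$.

*Lemma 4:* In an admissible window each class has a step $t$ with $\Delta_t^2\le CD/K$.

*Proof:* Fix a class, and let $F$ of its $K/2$ steps be free. Only free steps increase the number of active indices, each by at most one. So there are at most $K/8+F$ drops.

Call a swap *new* if its donor has received earlier in the window. The other swaps have distinct donors, all active at time $t_0$, so there are at most $K/8$ of them. If $F'$ swaps are new, then $K/2\le2F+F'+K/4$. Hence $F+F'\ge K/8$.

For a new swap $t$, apply Lemma 2 to $i_t$ and $j_t$. The resulting step $\tau(t)$ lies in the window.

Let $t<t'$ be new swaps. If they have the same donor, it must receive between them. If they have the same receiver, it must donate between them. In either case $\tau(t')>t$. Thus Lemma 1(a) applies to the pairs $(i_t,[\tau(t),t])$, and separately to the pairs $(j_t,[\tau(t),t])$.

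Moreover, $\tau(t)=\tau$ requires $i_t=j_\tau$ or $j_t=i_\tau$. By the previous paragraph this happens for at most two values of $t$. Therefore

$$\sum_{\text{new swaps}}\Delta_t^2\le C\sum_{\tau=t_0}^{t_1-1}\gamma_\tau^2+C\omega(K)^2\mathcal V^2\le CD .$$

By (4) the same bound holds for the free steps. Averaging over the $F+F'$ steps gives the result. ■

The two classes may have their small gaps at different times. The next lemma carries both to the end of the window.

*Lemma 5:* Consider an admissible window, and let $h_0=h(t_0)$. Let $a^*$ be any optimal vector.

(a) If $K\ge s$, and $\|\delta(t)\|_{\rm mix}^2\le Ah_0$ throughout the window for some $A\ge1$, then $D\ge ch_0/A$.

(b) If $K\le s$, $\omega(K)\le\omega_*$, and (B) holds, then

$$h(t_1)\le C\big(\omega(K)h_0+\sqrt{h_0/K}+1/K\big).$$

*Proof:* For a class $p$, with other class $p'$, define

$$\Gamma_p=\langle r,\delta^p\rangle+\tfrac12\|\delta^p\|_G^2+\langle\delta^1,G\delta^2\rangle,\qquad L_p=\langle g(a),\delta^p\rangle=\Gamma_p+\tfrac12\|\delta^p\|_G^2 .$$

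By (2),

$$h=\Gamma_1+\Gamma_2-\langle\delta^1,G\delta^2\rangle,\qquad h\le L_1+L_2. \tag{6}$$

Let $t$ be the step of class $p$ given by Lemma 4. The vector $\delta^p(t)$ sums to zero, and its positive entries are at active indices. Hence

$$\Gamma_p(t)\le L_p(t)\le\tfrac12\Delta_t\|\delta^p(t)\|_1\le C\sqrt{D/K}\,\|\delta^p(t)\|_1. \tag{7}$$

A step in class $p$ changes $\Gamma_p$ by the same amount as $h$, so it does not increase $\Gamma_p$. A step $\tau$ in class $p'$ changes $\Gamma_p$ by $\langle d[\tau,\tau+1],G\delta^p(\tau)\rangle$. The matrices $G$ and $E$ agree between different classes. So, with $d=d[t,t_1]$, Lemmas 1(b) and 3 give

$$\Gamma_p(t_1)\le\Gamma_p(t)+\langle d^{p'},G\delta^p(t)\rangle+C\omega(K)D. \tag{8}$$

(a) By (3), $\|\delta^p\|_G\le C\sqrt{Ah_0}$ throughout the window. By (A) and Lemma 3, $\|d^1\|_G$ and $\|d^2\|_G$ are at most $C\sqrt D$. Since $D\le h_0$, the last two terms of (8) are at most $C\sqrt{ADh_0}$. So is the change of $\|\delta^p\|_G^2$ between times $t$ and $t_1$. So is the right side of (7), because $\|\delta^p(t)\|_1\le\sqrt{sAh_0}$ and $K\ge s$.

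Thus $L_p(t_1)\le C\sqrt{ADh_0}$. By (6), $h_0=h(t_1)+D\le C\sqrt{ADh_0}$, which proves (a).

(b) All iterates in the window are supported on one set of at most $2K$ indices. By (A), (2), (3), and (B), they satisfy

$$\|a\|\le\sqrt2\,\|a\|_G\le\sqrt2\,(\|\delta\|_G+\|a^*\|_G)\le C\big(\sqrt{h_0}+s^{-1/2}\big). \tag{9}$$

Substitute $\delta=a-a^*$ in the two inner products $\langle d^{p'},G\delta^p(t)\rangle$ and $\langle\delta^1(t_1),G\delta^2(t_1)\rangle$. The terms without $a^*$ are at most $C\omega(K)(h_0+1/s)$ in absolute value, by (A) and (9). The terms with $a^*$ are at most $C(\sqrt{h_0/s}+1/s)$, by the Cauchy–Schwarz inequality and $\|(a^*)^p\|_G\le C/\sqrt s$. Combine (6), (7), and (8), using $\|\delta^p\|_1\le2$ and $K\le s$. ■

### D. The Convergence Theorem

Two more lemmas are needed. The first removes active points with large slack.

*Lemma 6:* Suppose each class has at most $S$ active indices at an even time $t_0$. Suppose $|g_i(t)-g_i(a^*)|\le\eta$ for all $i$ and all $t\ge t_0$. Then from time $t_0+2S$ on, every active index has $r_i\le6\eta$, and both class gaps are at most $8\eta$.

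*Proof:* The index $j_t$ always has slack at most $2\eta$. A free step equalizes $g_{i_t}$ and $g_{j_t}$, so then $r_{i_t}\le4\eta$. While the class has an active index of slack above $6\eta$, the index $i_t$ has slack above $4\eta$. It therefore becomes inactive and never receives again. This can happen at most $S$ times. The bound on the gaps follows from the bound on the slacks. ■

*Lemma 7:* Under (B), $h(t)\le C/t$ for $2\le t\le s$.

*Proof:* The entries of $G$ are at most $3/2$ in absolute value, and $\|\delta\|_1\le4$. Lemma 6 with $t_0=0$, $S=1$, and $\eta=6$, together with (2), gives $h(2)\le C$.

At an even time $t\ge2$, each class has used at most $t$ indices. If $t\le cs$ with $c$ small, then $[t,9t]$ is admissible and $\omega(8t)$ is as small as we wish. Lemma 5(b) then gives $h(9t)\le h(t)/18+C/t$. Thus $t\,h(t)$ stays bounded along $t=2\cdot9^q\le cs$. Monotonicity of $h$ gives the claim for the remaining $t$. ■

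*Theorem 1:* For every $C_0\ge1$ there are $c,C,\lambda_0>0$ with the following property. Suppose that $s\ge C$, that (A), (B), and (C) hold, and that either

- $N\le C_0s$, or
- $\lambda\le\lambda_0$ and at most $C_0s$ indices have $r_i\le1/s$.

Then every run of ALT-MDM started at a pair of data points satisfies the following.

(i) For all $k\ge1$,

$$\|u_k-v_k\|^2-\|w^*\|^2\le\frac{Cl}{k}e^{-ck/s},\qquad \|a(2k)-a^*\|_1\le Ce^{-ck/s},\qquad \Delta(u_k,v_k)\le Cl\,e^{-ck/s}.$$

(ii) At most $Cs$ indices are ever active.

(iii) $\|a(2k)-a^*\|_1\ge1$ for $k\le cs$.

(iv) Let $r_{\min}$ be the least positive slack. For $k\ge Cs\ln(2+1/r_{\min})$ all active indices have zero slack, so $u_k$ and $v_k$ lie on the optimal faces.

*Proof:* By (C) and Lemma 5(a), every admissible window with $K\ge s$ multiplies $h$ by at most $1-c$. By Lemma 7, $h(s)\le C/s$. We first prove (ii) and

$$h(t)\le(C/s)\,e^{-ct/s}\qquad(t\ge s). \tag{10}$$

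If $N\le C_0s$, then (ii) is trivial, and (10) follows from consecutive windows of length $8\lceil C_0s\rceil$.

In the second case let $T=\{i:r_i\le1/s\}$, and let $\eta>0$ be a small constant. All windows used below have $K/s$ bounded in terms of $C_0$ and $\eta$. We choose $\lambda_0$ last, so that all of them have $\omega(K)\le\omega_*$. The constants from Lemmas 1–5 then do not depend on $\eta$.

A bounded number of windows $[t,9t]$ leads to an even time $t_*=O_\eta(s)$ with $h(t_*)\le\eta/s$. From then on we use windows of length $K=8(t_*+\lceil C_0s\rceil+s)$. Such a window is admissible as long as at most $s$ indices outside $T$ have become active for the first time since $t_*$. We verify this by induction.

Consider one of these windows, with initial error $h_0\le\eta/s$. Let $J$ be the set of indices outside $T$ that first become active in it. If $j\in J\cap I_p$ first receives at step $t$, then $g_j(t)\le\langle(a^*)^p,g(t)\rangle$. This gives

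$$r_j+(G\delta(t))_j\le\langle(a^*)^p,G\delta(t)\rangle\le C\sqrt{h_0/s}\le\frac1{2s}$$

for small $\eta$. Hence $(G\delta(t))_j\le-1/(2s)$. Coefficient $j$ has not yet changed, so

$$(G\delta(t))_j=(G\delta(t_0))_j+(E\,d[t_0,t])_j .$$

Since $|J|\le K$, the squares of the first terms sum over $J$ to at most $(1+\omega(K))\|\delta(t_0)\|_G^2\le4h_0$. By Lemmas 1(a) and 3, the squares of the second terms sum to at most $Ch_0$. Thus $|J|\le Cs^2h_0$.

The errors decrease geometrically from window to window, so the sets $J$ have total size at most $C\eta s$. This is at most $s$ for small $\eta$. The induction is complete, and (ii) and (10) follow.

Lemma 7 and (10) give the first bound in (i). The second follows from (C), (10), and $\|\delta\|_1\le4$. For $t\ge t_0$ we have

$$|g_i(t)-g_i(a^*)|\le\sqrt{G_{ii}}\,\|\delta(t)\|_G\le2\sqrt{h(t_0)} .$$

So Lemma 6, with $S\le Cs$, gives (iv) and the third bound in (i) for $k\ge Cs$. For smaller $k$, use Lemma 6 with $t_0=0$, $S=1$, and $\eta=6$.

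Finally, after $k$ iterations each class has at most $k+1$ active indices. By (B), these carry at most $\sqrt{C_0(k+1)/s}$ of the mass of $a^*$ in that class. This proves (iii). ■

## IV. RANDOMLY GENERATED DATA

The data now follow (1). We write w.h.p. for "with probability tending to one as $l\to\infty$", and random $o(1)$ terms tend to zero in probability. The standard normal distribution function is $\Phi$, and $\Xi$ is the matrix with columns $\xi_i$.

*Lemma 8:* Let $N\to\infty$, $1\le s\le N$, and $\varphi=s\ln(eN/s)/l$. W.h.p., (A) holds with $\lambda=C(\sqrt\varphi+\varphi)$, where $C$ depends only on the law of the coordinates.

*Proof:* By [23, Theorem 4.6.1], a fixed $k\times k$ principal submatrix of $E$ has norm at most $C\max\{\theta,\theta^2\}$, where $\theta=(\sqrt k+x)/\sqrt l$, except with probability $2e^{-x^2}$. Take $x^2=2k\ln(eN/k)$. A union bound gives total failure probability at most $2\sum_{k\le N}(eN/k)^{-k}\to0$. It remains to note that

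$$k\ln(eN/k)\le2s\ln(eN/s)\max\{\sqrt{k/s},\,k/s\}.\qquad ■$$

*Lemma 9:* If the coordinates have a bounded density and $m,n\to\infty$, then w.h.p. $r_{\min}\ge\|w^*\|/(lN^2)$.

*Proof:* We may assume $w^*\ne0$. Delete point $i$. Let $w'$ be the new optimal difference vector, and let $\theta'$ be the minimum of $\langle z_j,w'\rangle$ over the rest of its class. Both are independent of $z_i$. If $r_i>0$, then $w'=w^*$ and $lr_i=\langle z_i,w'\rangle-\theta'$.

A linear combination of independent variables with densities at most $M$, whose coefficient vector has unit length, has density at most $\sqrt2M$ [20]. Hence $0<lr_i\le\|w^*\|/N^2$ has probability $O(N^{-2})$. Sum over $i$. ■

### A. Well Separated Clouds

*Theorem 2:* Let $\Lambda=\ln(RN/l)$. Suppose $m\asymp n$, $N\le l^{O(1)}$, $R\le l$, $\Lambda\to\infty$, and $\Lambda^{3/2}/R\to0$. Put $s=\lceil l\sqrt{2\Lambda}/R\rceil$.

W.h.p., $a^*$ is unique, each class has $(\frac12+o(1))s$ support vectors, and (i)–(iii) of Theorem 1 hold with absolute constants. If the coordinates have a bounded density, the iterates also stay on the optimal faces after $O(s\log l)$ iterations.

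*Proof:* We have $s\to\infty$ and $N/s\sim e^\Lambda/\sqrt{2\Lambda}$. Thus $\varphi=O(\Lambda^{3/2}/R)$, and (A) holds w.h.p. with $\lambda\to0$. We first solve the problem with $G$ replaced by $I$, and then compare.

*Step 1: the problem with $G=I$.* Let $\zeta_i=\langle\mu,\xi_i\rangle/R$, so that $b_i=2R\zeta_i/l$. Each $\zeta_i$ is a normalized sum of $l$ i.i.d. variables. Cramér's theorem [5, Section XVI.7] states that $P(\zeta_i\le-x)/\Phi(-x)\to1$, uniformly for $0\le x\le l^{1/7}$.

Fix a class $p$, and define $\tau<0$ by $|I_p|\Phi(\tau)=s/2$. Then $|\tau|\sim\sqrt{2\Lambda}=O(\sqrt{\log l})$. Put $\chi_i=|\tau|(\zeta_i-\tau)$. On this class $b_i$ is an affine function of $\chi_i$ with slope $2R/(l|\tau|)\sim2/s$. Let

$$F(x)=\frac2s\,\#\{i\in I_p:\chi_i\le x,\ \zeta_i\ge-l^{1/7}\}.$$

By the sub-Gaussian tail bound, the last restriction w.h.p. excludes no index.

Cramér's theorem gives $\mathbb EF(x)\to e^x$ for fixed $x$. It also gives $\mathbb EF(x)\le2e^x$ for all $x\le0$, because $\Phi(\tau-y)\le\Phi(\tau)e^{-|\tau|y}$ for $y\ge0$. The variance of $F(x)$ is at most $2\mathbb EF(x)/s$. By dominated convergence,

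$$\mathbb E\int_{-\infty}^1(2-x)\,|F(x)-e^x|\,dx\to0 .$$

Hence $\sum_{I_p}(x-\chi_i)_+=(e^x+o(1))s/2$ for $|x|\le1$, and w.h.p. $\sum_{I_p}(1-\chi_i)_+^2\le3s$.

Define $\theta_p$ by $\sum_{I_p}(\theta_p-b_i)_+=1$. On $I_p$ put $a_i^\circ=(\theta_p-b_i)_+$ and $r_i^\circ=(b_i-\theta_p)_+$. By the estimates just obtained, $\theta_p$ corresponds to $\chi=o(1)$. Therefore, for each fixed $x$,

$$\#\{i\in I_p:b_i-\theta_p\le x/s\}=(e^{x/2}+o(1))\frac s2,\qquad \|a^\circ\|_{\rm mix}\le\frac C{\sqrt s}. \tag{11}$$

*Step 2: a growth inequality.* Let $\tilde r\ge0$ have at most $3s$ entries that are at most $1/s$. Let $a$ and $\tilde a$ be feasible, with $\langle\tilde r,\tilde a\rangle=0$, and put $d=a-\tilde a$. Then

$$\langle\tilde r,d\rangle+\tfrac12\|d\|_G^2\ge c\|d\|_{\rm mix}^2. \tag{12}$$

To see this, let $M\le2$ be the mass of $a$ on $\{\tilde r_i>1/s\}$. Then $\langle\tilde r,d\rangle\ge M^2/(2s)$ and $\|d\|_1\le M+\sqrt{3s}\,\|d\|$. This proves (12) with $I$ in place of $G$. By (3), the difference is $O(\lambda)\|d\|_{\rm mix}^2$, which can be absorbed.

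*Step 3: comparison.* Let $a^*$ be optimal and $d=a^*-a^\circ$. On class $p$ we have $b+a^\circ=\theta_p+r^\circ$. So

$$0\ge f(a^*)-f(a^\circ)=\langle r^\circ,d\rangle+\tfrac12\|d\|_G^2+\langle d,Ea^\circ\rangle .$$

By (12), (3), and (11), $\|d\|_{\rm mix}\le C\lambda/\sqrt s$. In particular (B) holds.

On class $p$ we also have $g(a^*)=\theta_p+r^\circ+d+Ea^*$. By (3), any $s$ entries of $d$, or of $Ea^*$, have norm at most $C\lambda/\sqrt s$. Hence all but $O(\lambda s)$ indices satisfy $|d_i|+|(Ea^*)_i|\le\sqrt\lambda/s$. Call these indices *regular*.

By (11), each class has a regular index with $a_i^\circ\ge1/s$. It is a support vector, so the minimum of $g(a^*)$ over the class is within $\sqrt\lambda/s$ of $\theta_p$. Thus all regular indices satisfy

$$|r_i-r_i^\circ|\le2\sqrt\lambda/s,\qquad |a_i^*-a_i^\circ|\le\sqrt\lambda/s .$$

A regular index is therefore a support vector if $b_i-\theta_p<-\sqrt\lambda/s$, and is not one if $b_i-\theta_p>2\sqrt\lambda/s$. Now (11) gives the count $(\frac12+o(1))s$ in each class. It also shows that at most $3s$ indices have $r_i\le1/s$.

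Applying (12) with $\tilde r=r$ and $\tilde a=a^*$ gives (C), and hence uniqueness. The second case of Theorem 1 applies with an absolute $C_0$.

Finally, $\|w^*-2\mu\|=\sqrt l\,\|a^*\|_G=O(\sqrt R)$, so $\|w^*\|\sim2R$. Lemma 9 and Theorem 1(iv) give the last assertion. ■

### B. The Test Problems of Kaown and Liu

In [11] the coordinates of $x_i$ and of $-y_j$ are independent copies of $We^{W'}$, where $W$ and $W'$ are independent and uniform on $[0,1]$.

*Corollary 1:* For these data, with $m\asymp n\asymp l$, the number of support vectors is

$$(1+o(1))\sqrt{\frac{5-e}{3(e-1)}\,l\ln l}=(0.665\ldots+o(1))\sqrt{l\ln l}.$$

W.h.p., ALT-MDM started at any pair of data points reaches $\Delta(u_k,v_k)\le\epsilon$ within $O(\sqrt{l\log l}\,\log(l/\epsilon))$ iterations, for all $0<\epsilon\le1$. With caching, it evaluates only an $O(\sqrt{(\log l)/l})$ fraction of the inner products between data points.

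*Proof:* The variable $We^{W'}$ is bounded and has a bounded density. Its mean is $(e-1)/2$ and its second moment is $(e^2-1)/6$. After scaling to unit variance, $R^2=3(e-1)l/(5-e)$ and $\Lambda\sim\frac12\ln l$. Now apply Theorem 2. Updating the numbers $\langle z_i,w\rangle$ needs only the inner products of all points with those that have been active. By Theorem 1(ii) there are $O(sN)$ of these. ■

### C. Gaussian Clouds

Now let the coordinates be standard normal, let $R\ge0$ be fixed, and let $m/l\to\nu_1$ and $n/l\to\nu_2$ with $\nu_1,\nu_2\in(0,\infty)$. Constants may depend on $R,\nu_1,\nu_2$.

Put $\psi_k(\tau)=\mathbb E(\tau-Z)_+^k$ for a standard normal $Z$. Define $B>0$, $\tau_1$, and $\tau_2$ by

$$B\nu_p\psi_1(\tau_p)=1\quad(p=1,2),\qquad \frac{4R^2}{B^2}+\nu_1\psi_2(\tau_1)+\nu_2\psi_2(\tau_2)=1. \tag{13}$$

The first equations make $\tau_p$ a decreasing function of $B$. The left side of the last equation then decreases from $\infty$ to $0$, so there is exactly one solution. Put

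$$\sigma=\nu_1\Phi(\tau_1)+\nu_2\Phi(\tau_2),\qquad d_\infty=B(1-\sigma).$$

Since $\psi_2(\tau)=\Phi(\tau)+\tau\psi_1(\tau)$, we also have $d_\infty=\tau_1+\tau_2+4R^2/B$.

We use Gordon's inequality [8], [21] in the following form. Let $x$ and $y$ be vectors that depend continuously on a first and a second parameter, respectively, each ranging over a compact set. Let $\Psi$ be continuous in both parameters. For a matrix $\mathsf A$ and vectors $\mathsf g,\mathsf g'$ with independent standard normal entries,

$$P\big(\min\max\,[\langle y,\mathsf Ax\rangle+\Psi]<\theta\big)\le2P\big(\min\max\,[\|x\|\langle\mathsf g,y\rangle+\|y\|\langle\mathsf g',x\rangle+\Psi]\le\theta\big).$$

The minimum is over the first parameter and the maximum is over the second.

*Lemma 10:* Fix $\eta>0$. There is $c>0$ such that the following hold w.h.p.

(a) $\|w^*\|\ge d_\infty-o(1)$. Every feasible $a$ with at most $(\sigma-\eta)l$ active indices has $\|w(a)\|\ge d_\infty+c$.

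(b) If $\sigma<1$, then $\|w^*\|\le d_\infty+o(1)$, and at most $(\sigma+\eta)l$ indices have $r_i\le c/l$.

(c) If $\sigma>1$, then $\{w(a):a\text{ feasible},\ l\|a\|^2\le2B^2\}$ contains the ball of radius $c$ about the origin.

*Proof:* Let $\zeta\in\Re^N$ and $\zeta'\in\Re^l$ be independent standard normal vectors. Let $\tau\in\Re^N$ equal $\tau_p$ on $I_p$. Put

$$\Pi(a)=(\sqrt l\,a,\ 2R),\qquad Q=\big((\tau-\zeta)_+/\sqrt l,\ 2R/B\big).$$

Let $a^\circ$ be $(\tau-\zeta)_+$, rescaled on each class so that it is feasible. By (13) and the law of large numbers,

$$\|Q\|=1+o(1),\qquad \|\Pi(a^\circ)-BQ\|=o(1),\qquad \langle\zeta,a^\circ\rangle=-B\sigma+o(1). \tag{14}$$

Also $\big\|2\mu+\|a\|\zeta'\big\|=(1+o(1))\|\Pi(a)\|$, uniformly in $a$.

(a) Write $\|w(a)\|$ as the maximum of $\langle2\mu+\Xi a,\hat w\rangle$ over unit vectors $\hat w$. By Gordon's inequality it suffices to prove the lower bounds for

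$$\Omega(a)=\big\|2\mu+\|a\|\zeta'\big\|+\langle\zeta,a\rangle .$$

For feasible $a$,

$$\langle\Pi(a),Q\rangle+\langle\zeta,a\rangle=\langle a,\max(\tau,\zeta)\rangle+4R^2/B\ge d_\infty .$$

Therefore

$$\Omega(a)\ge d_\infty+(1-o(1))\|\Pi(a)\|-\langle\Pi(a),Q\rangle. \tag{15}$$

For a large constant $M$, w.h.p. $\|(-M-\zeta)_+\|\le\sqrt l/2$. Then $\Omega(a)\ge\|\Pi(a)\|/3-2M$. So we may assume $\|\Pi(a)\|\le C$, and (15) gives the first claim.

For some $c'>0$, w.h.p. at least $(\sigma-\eta/2)l$ entries of $(\tau-\zeta)_+$ exceed $c'$. A vector with at most $(\sigma-\eta)l$ active indices misses $\eta l/2$ of them. For such a vector, $\langle\Pi(a),Q\rangle\le(1-c)\|\Pi(a)\|$. Since $\|\Pi(a)\|\ge\sqrt{l/N}$, (15) gives the second claim.

(b) By (a), w.h.p. $w^*\ne0$. Put $\hat w=w^*/\|w^*\|$, $\beta_p=\min_{I_p}\langle z_i,\hat w\rangle$, and $\varrho=lr/\|w^*\|$. Then $\beta_1+\beta_2=\|w^*\|$. With $\beta$ equal to $\beta_p$ on $I_p$,

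$$\Xi^{\mathsf T}\hat w+\langle\mu,\hat w\rangle\mathbf 1-\beta-\varrho=0. \tag{16}$$

Fix small $\eta',\theta>0$. Consider all triples $(\hat w,\beta,\varrho)$ with $\|\hat w\|=1$, $\varrho\ge0$, all entries at most $l$ in absolute value, and $\beta_1+\beta_2\ge d_\infty-\theta$. The true triple is w.h.p. among them.

Call a triple *bad* if $\beta_1+\beta_2\ge d_\infty+\theta$, or if at least $(\sigma+\eta)l$ entries of $\varrho$ are at most $\eta'$. The bad triples form a compact set. We must show that w.h.p. none of them satisfies (16). Apply Gordon's inequality to the norm of the left side of (16). It then suffices to show that w.h.p. no bad triple satisfies

$$\|y\|+\langle\zeta',\hat w\rangle\le1,\qquad\text{where } y=\beta+\varrho-\langle\mu,\hat w\rangle\mathbf 1-\zeta. \tag{17}$$

Suppose a triple satisfies (17). Let $\rho=\langle\mu,\hat w\rangle/R$, with $\rho=0$ if $R=0$. We have $-\langle\zeta',\hat w\rangle\le\sqrt l\,(\sqrt{1-\rho^2}+o(1))$. So $Q'=(y/\sqrt l,\rho)$ has norm at most $1+o(1)$. Since $a^\circ$ is feasible,

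$$\langle\Pi(a^\circ),Q'\rangle=\beta_1+\beta_2+\langle a^\circ,\varrho\rangle-\langle a^\circ,\zeta\rangle .$$

By (14), the left side is at most $B-\frac B2\|Q-Q'\|^2+o(1)$. Hence, uniformly over such triples,

$$(\beta_1+\beta_2-d_\infty)+\langle a^\circ,\varrho\rangle+\tfrac B2\|Q-Q'\|^2\le o(1).$$

It follows that $\beta_1+\beta_2<d_\infty+\theta$ and $0\le\langle a^\circ,\varrho\rangle\le2\theta$. It also follows that $y=(\tau-\zeta)_++y'$ with $\|y'\|^2\le C\theta l$.

On each class, $\varrho-(\zeta-\tau)_+-y'$ is constant. Taking the inner product with $(a^\circ)^p$ shows that this constant is $O(\sqrt\theta)$. Thus $\|\varrho-(\zeta-\tau)_+\|^2\le C\theta l$. The number of entries with $\varrho_i\le\eta'$ is therefore at most

$$\#\{i:(\zeta-\tau)_i\le2\eta'\}+C\theta l/\eta'^2 .$$

Choose first $\eta'$ and then $\theta$ small. This number is then w.h.p. less than $(\sigma+\eta)l$, so the triple is not bad. As $\theta$ can be arbitrarily small, (b) follows.

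(c) Apply Gordon's inequality to $\min_{\|\hat w\|=1}\max_a\langle w(a),\hat w\rangle$, where $a$ ranges over the stated set. By symmetry we may use $-\zeta$ in place of $\zeta$. W.h.p. $a^\circ$ is in the set. By (14), this choice makes the comparison value at least

$$-\big\|2\mu+\|a^\circ\|\zeta'\big\|-\langle\zeta,a^\circ\rangle=B(\sigma-1)+o(1).$$

So the support function of the compact convex set in (c) is at least $c$ on all unit vectors. ■

*Theorem 3:* For Gaussian data with fixed $R$ and with $m/l\to\nu_1>0$, $n/l\to\nu_2>0$, the following hold w.h.p. The constants depend only on $R,\nu_1,\nu_2$.

(a) If $\sigma<1$, the distance is $d_\infty+o(1)$, $a^*$ is unique, and there are $(\sigma+o(1))l$ support vectors. Statements (i)–(iii) of Theorem 1 hold with $s=\lceil\sigma l\rceil$. The iterates stay on the optimal faces after $O(l\log l)$ iterations.

(b) If $\sigma>1$, the hulls intersect. Every run started at a pair of data points satisfies $\|u_k-v_k\|^2\le(Cl/k)\,e^{-ck/l}$ for all $k\ge1$.

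*Proof:* (a) Lemma 10 gives the distance and the number of support vectors, and Lemma 8 gives (A). We verify (B) and (C). Let $\eta=(1-\sigma)/3$. W.h.p. $\|\Xi\|\le C\sqrt l$, and we claim that w.h.p.

$$\|d\|_G\ge c\|d\|\quad\text{for all }d\text{ with at most }(1-\eta)l\text{ nonzero entries}. \tag{18}$$

For a fixed unit vector $d$, the probability that $\|\Xi d\|\le2\theta\sqrt l$ is at most $(C\theta)^l$. The unit vectors in (18) have a $(\theta/C)$-net of size at most $2^N(C/\theta)^{(1-\eta)l}$. For a small constant $\theta$ the product of these two bounds tends to zero. This proves (18).

Since $\|\Xi a^*\|\le\|w^*\|+2R\le C$, (18) gives (B).

By Lemma 10(b), the set $T=\{i:r_i\le c/l\}$ has at most $(1-2\eta)l$ elements. For feasible $a$, let $M\le2$ be its mass outside $T$. By (2), $M^2\le2M\le Cl\,h(a)$.

Write $\delta=\delta'+\delta''$, where $\delta'$ keeps the entries in $T$ and the $\lfloor\eta l\rfloor$ largest remaining entries. Then $\|\delta''\|\le M/\sqrt{\eta l}\le C\sqrt{h(a)}$. By (18),

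$$c\|\delta'\|\le\|\delta\|_G+\|\delta''\|_G\le C\sqrt{h(a)} .$$

Since $N\le Cs$, this gives (C). The first case of Theorem 1 and Lemma 9 complete the proof of (a).

(b) Take $s=N$, so that $\|d\|_{\rm mix}\le2\|d\|$. By Lemma 10(c), $w^*=0$ and some optimal vector satisfies (B). Lemma 7 gives $h(t)\le C/t$ for $2\le t\le s$.

Choose an even time $t_*$ with $cs\le t_*\le s$ and $\omega(t_*+2)\le1/2$. As in (9), $\|a(t_*)\|\le C/\sqrt s$. Divide the later steps into windows of length $8s$, all of which are admissible. Let $H_j$ be $s$ times the error at the start of window $j$, so $H_1\le C$. We may assume $H_j>0$. Put

$$X_j=1+\sum_{q<j}\sqrt{H_q-H_{q+1}} .$$

By Lemma 3, the iterate $a$ at the start of window $j$ has $\|a\|\le CX_j/\sqrt s$.

Let $w=w(a)$, and let $c_1$ be the radius in Lemma 10(c). Choose a feasible $a'$ with $\|a'\|\le C/\sqrt s$ and $w(a')=-c_1w/\|w\|$. The vector

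$$a^*=\frac{c_1a+\|w\|a'}{c_1+\|w\|}$$

is optimal, and $\|a-a^*\|\le CX_j\sqrt{h(a)}$. By Lemma 3, every iterate in the window is within $CX_j\sqrt{h(a)}$ of $a^*$. Lemma 5(a) now gives

$$H_j-H_{j+1}\ge cH_j/X_j^2. \tag{19}$$

As in the classical Łojasiewicz length estimate, (19) implies

$$X_{j+1}-X_j=\sqrt{H_j-H_{j+1}}\le CX_j\frac{H_j-H_{j+1}}{\sqrt{H_j}}\le CX_j\big(\sqrt{H_j}-\sqrt{H_{j+1}}\big).$$

Hence $X_j\le\exp(C\sqrt{H_1})\le C$. By (19), $H_j$ decreases geometrically, which proves (b). ■

## V. CONCLUSIONS

In the two models studied here, when the hulls are disjoint, ALT-MDM gains one digit of accuracy in a number of iterations at most proportional to the number of support vectors. Swap steps cost only a constant factor in this bound, and the pyramidal width plays no role. For the test distribution of [11], the results confirm that there are few support vectors and that only a vanishing fraction of the inner products is needed.

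The lower bound matches at fixed accuracy, but we have not shown that the factor $\log(1/\epsilon)$ is necessary. The critical case $\sigma=1$ and non-Gaussian clouds at bounded separation are not covered. All statements assume exact arithmetic, and none compares running times with other solvers.
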